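# Soft Cutoffs for Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

**Abstract.** In differentially private set union, each user holds at most $\Delta_0$ items, and the goal is to publish as much of the union as possible. The policy algorithms of Gopi et al. save budget by withdrawing it from items whose weight has reached a cutoff $\Gamma$. We ask how abruptly a private policy can do this if it must never leave an item worse off than uniform weighting does.

Withdrawing at once, as their $\ell_1$-descent policy does, gives sensitivity $\Theta(\min\{\Gamma^{1/2}\Delta_0^{1/4},\Delta_0^{1/2}\})$. The previous lower bound was $1.032$. Even with a secret random order of users, that algorithm can reveal a user's presence with probability tending to 1 as $\Delta_0$ grows.

Our main result is that the sensitivity is exactly 1 if an item's claim on the budget instead fades as $e^{-2(x-\Gamma)/\Gamma}$ once its level $x$ passes $\Gamma$. The constant 2 is optimal. The resulting one-pass algorithm needs no extra noise and no higher threshold. Up to the cutoff, it dominates uniform weighting on every item and collects at least 74% of the weight of the best non-private allocation.

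## 1. Introduction

Before private text or query logs can be analyzed, one has to decide which words or keys may be named at all. A rare word can identify its author, so this step must itself be private [KKMN09].

**Definition 1.1 (Differential privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal A(D')\in\mathcal S]+\delta$ for every event $\mathcal S$, whenever $D$ and $D'$ differ by adding or removing one user.

In *differentially private set union* (DPSU), formulated by Gopi et al. [GGK+20], user $i$ holds a set $W_i$, and a DP algorithm must output a large subset of $\bigcup_iW_i$. The standard method truncates each set to at most $\Delta_0$ items. The users build a weighted histogram $H$, each spending a budget of 1 in $\ell_2$ norm. Gaussian noise is added, and the items above a threshold $\rho$ are released. The simplest choice, Weighted Gaussian, uses
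$$\mathrm{WG}[u]=\sum_{i:\,u\in W_i}|W_i|^{-1/2}.$$

Weight beyond a *cutoff* $\Gamma$, set a few standard deviations above $\rho$, is almost useless. An *update policy* lets each user in turn inspect the histogram and direct that weight elsewhere. This can backfire and lose items that Weighted Gaussian would have released. Call a histogram *safe* if $H\ge\min\{\Gamma,\mathrm{WG}\}$ on every item of every database.

**Problem 1.1.** How quickly can a safe policy withdraw its budget from an item that has passed the cutoff, without increasing the sensitivity of the histogram?

Our contributions are the following.

- We give a safe policy of sensitivity 1 that withdraws at an exponential rate. Among all policies of its form with sensitivity 1, it gives every item the largest weight.
- We show that it collects at least a $0.74$ fraction of the optimal weight below the cutoff. No safe policy, private or not, can guarantee more than $0.8+o(1)$.
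- We determine the sensitivity required by a sharper cutoff, up to constant factors and over all policies. We also show that a random order does not make the hard cutoff private.

### 1.1. Baseline algorithms

Gopi et al. give two policies for Gaussian noise. Write $g=\Gamma-H$ for the vector of *gaps*. In **$\ell_2$-descent**, a user with set $W$ adds $g|_W/\max\{1,\|g|_W\|_2\}$. This has sensitivity 1, but it slows down items as they approach the threshold, and it is not safe (Section 6).

In **$\ell_1$-descent**, the user adds the vector $h$ that maximizes $\sum_{u\in W}h_u$ subject to $0\le h\le g|_W$ and $\|h\|_2\le1$. Explicitly, $h_u=\min\{g_u,\lambda\}$, where $\lambda$ is the largest number in $[0,1]$ with
$$\sum_{u\in W}\min\{g_u,\lambda\}^2\le1.\tag{1}$$
We write $G^c$ for its histogram when the cutoff is $c$. This policy is safe, and it performed best overall in the experiments of [GGK+20].

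**Related Work:** Kulkarni [Kul26] found that the privacy proof for $\ell_1$-descent is incorrect. He gave an example of sensitivity about $1.032$ and an empirical audit. That example leaves open whether slightly more noise would repair the algorithm.

Safety is the dominance property introduced by Chen et al. [CCEZ25]. Their MAD histogram is safe and has sensitivity 1, and it is the closest predecessor of our main result. In MAD, a user with $|W|\le d_{\max}$ adds at most $(1-\frac1{2\sqrt{d_{\max}}})/d_{\max}\le\frac12|W|^{-1/2}$ to its uniform share, and other users add nothing to theirs. So MAD never exceeds $\frac32\mathrm{WG}$. Our policy can gain a factor of order $\sqrt{\Delta_0}$.

DP-SIPS [SDH23] and MAD2R [CCEZ25] split the privacy budget over several noisy releases, and we do not compare with them. Harrison and Manurangsi [HM26] improve the final release step. Krichene et al. [KJS+23] down-weight frequent items in private multi-task learning.

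### 1.2. Our techniques

Under $\ell_1$-descent, an item counts fully when a user divides its budget, until it abruptly stops counting. We let it count fractionally.

**Definition 1.2 (Discount policy).** A *discount* is a continuous, piecewise $C^1$, nonincreasing function $P:[0,\infty)\to[0,1]$ that equals 1 on $[0,\Gamma]$ and tends to 0. Its policy keeps a *level* $x_u$ for each item, initially 0. A user with set $W$ raises all levels in $W$ by the same amount $\lambda$, determined by
$$\int_0^\lambda N(x+s\mathbf 1)\,ds=1,\qquad N(x)=\max\Big\{1,\sum_{v\in W}P(x_v)\Big\}^{1/2}.\tag{2}$$
The final histogram is $H[u]=\min\{x_u,\Gamma\}$.

The user thus pours weight continuously, at a price equal to the square root of its discounted number of items. We call the policy with discount
$$P^*(x)=\min\{1,\ e^{-2(x-\Gamma)/\Gamma}\}$$
**soft descent**.

**Theorem 1.1 (Exponential discounting implies bounded sensitivity).** The histogram of soft descent has $\ell_2$-sensitivity 1.

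**Theorem 1.2 (No faster discount works).** Fix $\Gamma$. If the policy of a discount $P$ has sensitivity at most 1 for every $\Delta_0$, then $P\ge P^*$. Its histogram is then at most that of soft descent, for every item, database and order.

Soft descent can increase the $\ell_2$ distance between two states, so the usual contraction argument does not apply. Instead we use the shape of the difference a new user creates, which is initially constant on that user's set. We track this constant part separately from the part induced through later users, using a potential with both linear and quadratic terms.

The next theorem shows that some softness is needed for any policy. Call $H\ge0$ *feasible* if $H\le\sum_ih_i$ for some vectors $h_i\ge0$ supported on $W_i$ with $\|h_i\|_2\le1$. Every policy with budget 1 produces feasible histograms, whatever additional state it keeps.

**Theorem 1.3 (The price of a sharp cutoff).** Let $\Gamma\ge1$, $\Delta_0\ge4$ and $0\le\theta\le1$. Among feasible histograms that always satisfy $H\ge\min\{\Gamma,G^{(1+\theta)\Gamma}\}$, the least sensitivity is
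$$\Theta\big(\min\{\theta^{-1/2},\ \Gamma^{1/2}\Delta_0^{1/4},\ \Delta_0^{1/2}\}\big).$$
For $\theta=0$, with the first term omitted, this is also the sensitivity of $\ell_1$-descent.

Sensitivity refers to the worst order, whereas Policy Gaussian orders its users by a random hash. This does not rescue the hard cutoff.

**Theorem 1.4 (Random order does not help).** Fix the parameters $\varepsilon,\delta,\alpha$ of Policy Gaussian, and run it with $\ell_1$-descent in a secret, uniformly random order. There are neighboring databases whose outputs have total variation distance $1-o(1)$ as $\Delta_0\to\infty$.

## 2. Preliminaries

Databases are ordered, and a neighbor is obtained by inserting or deleting one user at any position. Sets are nonempty and have size at most $\Delta_0$. The *sensitivity* of a histogram is the supremum of $\|H(D)-H(D')\|_2$ over neighbors. Vector inequalities are coordinatewise, and $y_+=\max\{y,0\}$.

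Let $\Phi$ be the standard normal distribution function, and let $0<\delta<1$. As in [GGK+20], let $\sigma$ be the least solution of
$$\Phi\big(\tfrac1{2\sigma}-\varepsilon\sigma\big)-e^\varepsilon\Phi\big(-\tfrac1{2\sigma}-\varepsilon\sigma\big)\le\delta/2,$$
and set
$$\rho=\max_{1\le t\le\Delta_0}\Big(t^{-1/2}+\sigma\Phi^{-1}\big((1-\delta/2)^{1/t}\big)\Big),\qquad\Gamma=\rho+\alpha\sigma,$$
where $\alpha>0$. Our results about histograms use only $\Gamma\ge1$.

**Proposition 2.1** ([GGK+20, proof of Theorem 5.1]; [CCEZ25, Theorem 3.3])**.** Let $H$ be supported on $\bigcup_iW_i$ and have sensitivity at most 1. Suppose that whenever an added user brings $t\ge1$ new items, each gets weight at most $t^{-1/2}$. Then it is $(\varepsilon,\delta)$-DP to add independent $\mathcal N(0,\sigma^2)$ noise to each item of the union and release those above $\rho$.

**Lemma 2.1.** If $H$ is feasible and $H\ge\mathrm{WG}$, then $H=\mathrm{WG}$.

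*Proof.* We have $\|H\|_1\le\sum_i\sqrt{|W_i|}=\|\mathrm{WG}\|_1$. ∎

**Lemma 2.2.** Apply one $\ell_1$-descent user to two gap vectors $g'\le g$. Then $\lambda'\ge\lambda$, the gaps remain ordered, and $\|g-g'\|_1$ does not increase.

*Proof.* Condition (1) gives $\lambda'\ge\lambda$, so $(g'_u-\lambda')_+\le(g_u-\lambda)_+$. The increment $h'$ is admissible in the maximization that defines $h$. Hence $\sum_uh'_u\le\sum_uh_u$, which gives the last claim. ∎

Let $\lambda_i^c$ be the value of $\lambda$ for user $i$ under cutoff $c$. All gaps start at $c$, so Lemma 2.2 shows that $\lambda_i^c$ is nonincreasing in $c$. Since $\lambda_i^c\ge|W_i|^{-1/2}$,
$$G^c[u]=\min\Big\{c,\sum_{i:\,u\in W_i}\lambda_i^c\Big\}\ge\min\{c,\mathrm{WG}[u]\}.\tag{3}$$

## 3. Exponential Discounting implies Bounded Sensitivity

In this section we prove Theorem 1.1. Write $P=P^*$. Call an item *light* if its level is below $\Gamma$, and *heavy* otherwise.

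*Proof of Theorem 1.1.* A database with one user has a histogram of norm 1, so we only need the upper bound.

Let the inserted user hold $W_0$. Give it budget $b\in[0,1]$ by replacing the right side of (2) with $b$. The values $b=0$ and $b=1$ give the two neighboring runs. It suffices to show that $\|dH/db\|_2\le1$ for almost every $b$.

**Differentiating an update.** The function $N$ is Lipschitz and at least 1. For a given $x$, it is $C^1$ near $x+s\mathbf 1$ for all but finitely many $s$. Indeed, $N\equiv1$ if $|W|=1$. Otherwise the exceptions occur when a level equals $\Gamma$ or when $\sum_vP(x_v+s)=1$, and the latter happens at most once. By dominated convergence, the integral in (2) is $C^1$ in $(x,\lambda)$. The implicit function theorem then shows that all levels are $C^1$ functions of $b$.

Fix $b$ and put $z=dx/db$. Just after the inserted user, $z=a\mathbf 1_{W_0}$, where $a=1/N(x)$ is evaluated at the end of that user's update. In particular,
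$$a^2\sum_{u\in W_0}P(x_u)\le1.\tag{4}$$

Now take a later user with set $W$, who finds the levels $x^0$ with derivative $z^0$. Differentiating (2) gives $d\lambda/db=e(\lambda)$, where
$$e(s)=-\frac1{N(x^0+s\mathbf 1)}\int_0^s\nabla N(x^0+r\mathbf 1)\cdot z^0\,dr.$$
We interpolate this user's update by $x(s)=x^0+s\mathbf 1_W$ and $z(s)=z^0+e(s)\mathbf 1_W$ for $0\le s\le\lambda$. The function $e$ is continuous. Apart from finitely many points, its derivative is $\xi=-\nabla\log N(x(s))\cdot z(s)$. That is,
$$\xi=\frac{\sum_{v\in W}|P'(x_v)|\,z_v}{2\sum_{v\in W}P(x_v)}\tag{5}$$
when $N>1$, and $\xi=0$ otherwise.

Since $\nabla N\le0$, induction over the users gives $e\ge0$. We can therefore write
$$z=a\mathbf 1_{W_0}+w,\qquad w\ge0,$$
where $w=0$ just after the inserted user. Also $\xi\ge0$. We have $P'=0$ on light items and $P'=-2P/\Gamma$ on heavy items, so in both cases
$$\xi\sum_{v\in W}P(x_v)\le\frac1\Gamma\sum_{v\in W\text{ heavy}}P(x_v)z_v.\tag{6}$$

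**The potential.** Define
$$\Psi_u=\begin{cases}az_u+aw_u+\Gamma w_u^2/x_u&\text{if $u$ is light},\\[2pt] P(x_u)\big(az_u+w_u^2/2\big)&\text{if $u$ is heavy}.\end{cases}$$
If $x_u=0$, then $w_u=0$, and we set $w_u^2/x_u=0$. This is continuous, because $w_u=O(x_u)$ when the item starts to move. By (4), we have $\sum_u\Psi_u\le1$ just after the inserted user.

We claim that this sum never increases. When an item becomes heavy, its potential drops by $aw_u+w_u^2/2$. Between such events, each $u\in W$ has $dx_u/ds=1$ and $dz_u/ds=dw_u/ds=\xi$. For a light item,
$$\frac{d\Psi_u}{ds}=2a\xi+\Gamma\xi^2-\Gamma\Big(\xi-\frac{w_u}{x_u}\Big)^2\le(2a+\Gamma\xi)\,\xi.$$
For a heavy item, using $z_u\le a+w_u$ in the last step,
$$\begin{aligned}\frac1{P(x_u)}\frac{d\Psi_u}{ds}&=(a+w_u)\xi-\frac{2az_u+w_u^2}\Gamma\\&=2a\xi+\Gamma\xi^2-\frac{2az_u}\Gamma-(a+w_u)\xi-\frac{(w_u-\Gamma\xi)^2}\Gamma\\&\le(2a+\Gamma\xi)\Big(\xi-\frac{z_u}\Gamma\Big).\end{aligned}$$
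Summing over $W$ and applying (6),
$$\frac d{ds}\sum_u\Psi_u\le(2a+\Gamma\xi)\Big(\xi\sum_{v\in W}P(x_v)-\frac1\Gamma\sum_{v\in W\text{ heavy}}P(x_v)z_v\Big)\le0.$$

**Conclusion.** At the end of the run, every light item satisfies
$$\Psi_u\ge a^2\mathbf 1_{W_0}(u)+2aw_u+w_u^2\ge z_u^2.$$
Heavy items have nonnegative potential. Hence, for almost every $b$,
$$\|dH/db\|_2^2=\sum_{u\text{ light}}z_u^2\le1.\qquad∎$$

## 4. Soft Policy Gaussian algorithm

> **Algorithm 1: Soft Policy Gaussian**
>
> **Input:** a database and parameters $\Delta_0,\varepsilon,\delta,\alpha$.
>
> 1. Compute $\sigma,\rho,\Gamma$ as in Section 2.
> 2. Truncate each set to at most $\Delta_0$ random items, and order the users by a hash of their identifiers.
> 3. For each user in turn, solve (2) with $P=P^*$ and add $\lambda$ to the levels of its items.
> 4. Output each item $u$ of the truncated sets for which $\min\{x_u,\Gamma\}+\mathcal N(0,\sigma^2)>\rho$.

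Once a user has sorted its levels, the integrand in (2) has $O(|W|)$ pieces of the form $\sqrt{m+Ae^{-2s/\Gamma}}$, each with an elementary antiderivative. An update thus costs one sort and the solution of one monotone scalar equation. We assume exact arithmetic.

### 4.1. Privacy analysis of Soft Policy Gaussian

**Theorem 4.1.** Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Condition on the hash and the truncations. The sensitivity is 1 by Theorem 1.1. Suppose an added user brings $t$ new items. Their levels stay in $[0,\Gamma]$, because $\lambda\le1\le\Gamma$. Thus $N\ge\sqrt t$ throughout its update, and $\lambda\le t^{-1/2}$. Apply Proposition 2.1. ∎

### 4.2. Utility analysis of Soft Policy Gaussian

**Theorem 4.2.** Let $H$ be the histogram of soft descent in any order, and let $F=\{u:H[u]=\Gamma\}$.

1. $H\ge\min\{\Gamma,\mathrm{WG}\}$.
2. Every feasible $G$ satisfies $\sum_u\min\{G[u],\Gamma\}\le\|H\|_1+\min\{0.34\|H\|_1,\frac34\Gamma|F|\}$.
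3. If $G$ is the histogram of $\ell_1$-descent with cutoff $\Gamma$, in any order, then $\|(G-H)_+\|_1\le\frac34\Gamma|F|$.

*Proof.* Since $N\le\sqrt{|W_i|}$, user $i$ adds $\lambda_i\ge|W_i|^{-1/2}$. This proves part 1.

Let $m_i=|W_i\setminus F|$. The sums below run over users with $m_i\ge1$. For these users, $N^2=\sum_{v\in W_i}P^*(x_v)\ge m_i$ throughout the update. Put
$$A=\sum_im_i\lambda_i,\qquad B=\sum_i\int_0^{\lambda_i}(N^2-m_i)\,ds,\qquad R=\sum_i\sqrt{m_i}-A.$$
Then $\|H\|_1=A+\Gamma|F|$. Only items of $F$ contribute to $B$, and each contributes at most $\int_0^\infty P^*=\frac32\Gamma$. So $B\le\frac32\Gamma|F|$.

By (2) and the AM–GM inequality, every $c>0$ satisfies
$$A+R=\sum_i\int_0^{\lambda_i}\sqrt{m_i}\,N\,ds\le\frac c2A+\frac{A+B}{2c}.$$
Taking $c=1$ gives $R\le\frac34\Gamma|F|$. Taking $c=20/9$ gives $R\le0.337A+0.225B\le0.34\|H\|_1$. A feasible $G$ has capped weight at most $\Gamma|F|+\sum_i\sqrt{m_i}=\|H\|_1+R$. This proves part 2.

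For part 3, let $E=\{u:G[u]>H[u]\}$, which is disjoint from $F$. An item outside $E\cup F$ has $G[u]<\Gamma$, so under $\ell_1$-descent it receives the largest increment of each of its holders. The average increment of user $i$ on $W_i\cap E$ is therefore at most its average on $W_i\setminus F$, which is at most $m_i^{-1/2}$. Since $\lambda_i\le m_i^{-1/2}$,
$$\|(G-H)_+\|_1\le\sum_i|W_i\cap E|\,(m_i^{-1/2}-\lambda_i)\le R.\qquad∎$$

By part 1, each item is released either with at least its Weighted Gaussian probability or with probability $\Phi(\alpha)$. Part 2 gives the ratio $1/1.34>0.74$.

Part 3 also bounds the number of released items. The release probability is $(\sigma\sqrt{2\pi})^{-1}$-Lipschitz in the weight, and Algorithm 1 releases at least $|F|/2$ items in expectation. So the expected output size of $\ell_1$-descent is at most $1+0.6\,\Gamma/\sigma$ times that of Algorithm 1, on every database.

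### 4.3. Optimality of the exponential discount

*Proof of Theorem 1.2.* If $P\ge P^*$, then induction over the users in (2) shows that each user adds at least as much under $P^*$ as under $P$. This gives the second claim.

For the first claim, suppose $P<P^*$ somewhere. Then there is a point $x_0>\Gamma$, near which $P$ is positive and $C^1$, with
$$\kappa:=-P'(x_0)/P(x_0)>2/\Gamma.$$
Choose $\varphi>0$ with $\Gamma\kappa>2(1+\varphi)$, and put $\xi_0=\kappa\varphi/(2+2\varphi)$. Then $\Gamma\xi_0>\varphi$.

**Blocks and batches.** We use *blocks* $B$ of identical items with real sizes $m_B$, and *batches* of users with real budgets. A batch with budget $b$ adds to its blocks the amount $\lambda$ for which
$$\int_0^\lambda\Big(\sum_Bm_BP(x_B+s)\Big)^{1/2}ds=b.$$
The integrand will always be positive. This model is the limit, as $K\to\infty$, of databases with $\lceil K^2m_B\rceil$ items per block and $\lceil Kb\rceil$ consecutive identical users per batch.

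Sensitivity 1 and the triangle inequality imply that changing one budget by $b$ changes the histogram by at most $b$, in the norm $(\sum_Bm_By_B^2)^{1/2}$. The derivation of (5) applies in this model, with sums weighted by block sizes.

**The construction.** Take $J$ heavy blocks of size $\varphi/P(x_0)$, raised to level $x_0$ by preliminary batches. Take also a block $V$ of size 1 and $I$ large blocks of size $M$, all at level 0. Then run the following batches.

1. A distinguished batch holds every block and has budget 0.
2. For $j=1,\dots,J$, a batch holds $V$ and the $j$th heavy block, with the budget needed to add $\Gamma/(J+1)$.
3. For $i=1,\dots,I$, a batch holds all heavy blocks and the $i$th large block, with the budget needed to add $\Gamma/2$.

The block $V$ and the large blocks stay light. Differentiate in the budget of the distinguished batch, keeping the other budgets fixed. Rescale the derivative $z$ so that it starts at 1 on every block. Let $Q_0$ be the value of $\sum_Bm_BP(x_B)$ at step 1. Sensitivity 1 requires that, at the end,
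$$\sum_{B\text{ light}}m_Bz_B^2\le Q_0.\tag{7}$$

**Violating (7).** Consider
$$Q=\sum_{B\text{ light}}m_B(2z_B-1)+\sum_{B\text{ heavy}}m_BP(x_B)z_B,$$
which starts at $Q_0$. Let $\ell$ and $h$ be the sums of $m_BP(x_B)$ over the light and heavy blocks of the current batch. By (5),
$$dQ/ds=(2\ell+h)\xi-2(\ell+h)\xi=-h\xi.$$

In step 2, the current heavy block has level $x_0+O(1/J)$ and derivative $1+O(1/J)$. So $h\to\varphi$ and $\xi\to\xi_0$ uniformly as $J\to\infty$. The decrease in $Q$ during this step tends to $\Gamma\xi_0\varphi$, while $(z_V-1)^2$ tends to the larger number $(\Gamma\xi_0)^2$. Fix $J$ so that $(z_V-1)^2$ exceeds the decrease by some $3\gamma>0$.

In step 3, for fixed $I$, we have $\xi=O(1/M)$. So $Q$ and the derivatives change by $o(1)$ as $M\to\infty$. Since $P$ tends to 0, we can choose $I$ and then $M$ so that $Q$ decreases by less than $\gamma$ and its heavy part ends below $\gamma$. Using $z^2=(2z-1)+(z-1)^2$, we obtain
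$$\sum_{B\text{ light}}m_Bz_B^2\ge Q_0+\gamma.$$
This contradicts (7). ∎

## 5. $\ell_1$-descent with hard and averaged cutoffs

In this section we prove Theorem 1.3.

### 5.1. Upper bounds

By (3), $\min\{\Gamma,G^c\}$ is nonincreasing for $c\ge\Gamma$. So $G^\Gamma$ meets the requirement of the theorem for every $\theta$. By Lemma 2.2, inserting a user changes it by a vector $d$ with $0\le d\le\Gamma$ and $\|d\|_1\le\sqrt{\Delta_0}$. Hence $\|d\|_2^2\le\min\{\Gamma\sqrt{\Delta_0},\Delta_0\}$.

For the remaining bound we average over the cutoff. Randomized cutoffs appear in node privacy [KNRS13], and the truncation argument below is a form of nonlinear interpolation between $\ell_1$ and $\ell_\infty$ [BS73].

**Lemma 5.1.** Let $\theta>0$, and let $c$ be uniform on $[\Gamma,(1+\theta)\Gamma]$. The histogram $\mathbb E_c\min\{\Gamma,G^c\}$ is feasible, is at least $\min\{\Gamma,G^{(1+\theta)\Gamma}\}$, and has sensitivity at most $\sqrt{1+1/\theta}$.

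*Proof.* The first two claims follow from convexity and from monotonicity in $c$.

Insert a user into a database $D$, and let $d\ge0$ be the change in the averaged histogram. Let $h^c$ be that user's increment under cutoff $c$. Below, $G^c$ and $\lambda_i^c$ refer to $D$.

Fix $y\in[0,1]$. Let $Y^c$ be the final histogram when the inserted user adds only $\min\{h^c,y\}$. By Lemma 2.2, restoring the rest of its increment changes $Y^c$ by at most $\|(h^c-y)_+\|_1$ in $\ell_1$ norm.

Let $g^c$ be the gap vector just before the insertion. By (3) and the monotonicity of $\lambda_i^c$, we have $g^{c-y}\le(g^c-y)_+$. So the gaps after the truncated increment are at least $g^{c-y}$. Lemma 2.2 preserves this order to the end of the run, which gives $Y^c\le G^{c-y}+y$.

Fix an item $u$, and put $f(c)=\min\{\Gamma,\sum_{i:u\in W_i}\lambda_i^c\}\in[0,\Gamma]$. With $\beta=1+1/\theta$,
$$\mathbb E_c\big[\min\{\Gamma,Y^c[u]\}-f(c)\big]\le y+\mathbb E_c[f(c-y)-f(c)]\le y+\frac{y\Gamma}{\theta\Gamma}=\beta y.$$
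Combining the two estimates,
$$\|(d-\beta y)_+\|_1\le\mathbb E_c\|(h^c-y)_+\|_1.$$
The right side vanishes at $y=1$, so this holds for all $y\ge0$. Integrating over $y$ gives $\|d\|_2^2/(2\beta)\le\mathbb E_c\|h^c\|_2^2/2\le1/2$. ∎

### 5.2. Lower bound

Let $H$ be as in Theorem 1.3. Put
$$\tau=\Delta_0^{-1/2},\quad\mu=\max\{\theta\Gamma,\tau\},\quad t=\max\{3,\lfloor\mu^{-2/3}\rfloor\},\quad J=\lceil\mu\rceil,\quad\eta=(t+1)^{-1/2}.$$
Then $t+1\le\Delta_0$, $J\eta\le\Gamma$ and $J\eta/t=\Theta(\mu)$.

Take $\Delta_0$ items called *leaves*, and form $\lfloor\Delta_0/t\rfloor$ disjoint blocks of $t$ leaves. The database $D$ has two kinds of users.

- First come $\lfloor(\Gamma-J\eta)/\tau\rfloor$ *feeders*, each holding all the leaves.
- Then come $J$ *holders* for each block, $n=J\lfloor\Delta_0/t\rfloor$ in all. Each holds its block and one *target* item.

Divide the holders into groups of $q=\min\{n,\lfloor\Gamma/(2\eta)\rfloor\}\ge1$, with at most one smaller group. Each group has its own target.

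On $D$ we have $\mathrm{WG}\le\Gamma$. So (3) and Lemma 2.1 force $H(D)=\mathrm{WG}$, and the target of each full group has weight $q\eta$.

Obtain $D'$ by inserting
$$k=1+\big\lceil\big(\theta\Gamma+(J-1)\eta+3\eta/t\big)/\tau\big\rceil=O(\mu\sqrt{\Delta_0})$$
more feeders at the front. Run $\ell_1$-descent on $D'$ with cutoff $(1+\theta)\Gamma$. After the feeders, every leaf has gap at most $\eta(1-3/t)$. Since
$$t\eta^2(1-3/t)^2+4\eta^2\le(t+1)\eta^2=1,$$
every holder has $\lambda\ge2\eta$. Thus $H(D')$ gives the target of each full group weight at least $2q\eta$.

Using $n\eta=\Theta(\Delta_0\mu)$, we get
$$\|H(D')-H(D)\|_2^2\ge\lfloor n/q\rfloor(q\eta)^2=\Omega\big(\Delta_0\mu\cdot\min\{\Gamma,\Delta_0\mu\}\big).$$
The databases differ in $k$ users. Dividing by $k^2$, the squared sensitivity is
$$\Omega(\min\{\Gamma/\mu,\Delta_0\})=\Omega\big(\min\{1/\theta,\ \Gamma\sqrt{\Delta_0},\ \Delta_0\}\big).$$
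This completes the proof of Theorem 1.3. ∎

## 6. Comparison with the baselines

We have not run experiments. The following examples show what Theorem 4.2 gains over earlier histograms, and how much room it leaves. We fix $\varepsilon,\delta,\alpha$ and let $\Delta_0\to\infty$, so that $\rho/\sigma\to\infty$ and $\Gamma/\rho\to1$.

**Weighted Gaussian and MAD.** Let every user hold the same $\Delta_0-1$ common items and one rare item. Each rare item has $\lceil\sqrt2\,\Gamma\rceil$ holders. After $n_0=\lceil\Gamma\sqrt{\Delta_0}(1+\frac12\ln\Delta_0)\rceil$ users, each common item has discount at most $1/\Delta_0$, so every later user adds at least $1/\sqrt2$.

Soft descent therefore brings all but $n_0$ rare items to the cutoff, however many there are. Weighted Gaussian and MAD give each of them weight $O(\Gamma/\sqrt{\Delta_0})$, and release a vanishing fraction.

**$\ell_2$-descent.** Let $\lceil\Gamma\sqrt{\Delta_0}\rceil$ users share one item, each also holding $\Delta_0-1$ items of its own. Under $\ell_2$-descent, each user removes at most a $1/(\Gamma\sqrt{\Delta_0-1})$ fraction of the shared item's gap. Its final weight is at most $(1-1/e+o(1))\Gamma$, so it is released with probability $o(1)$. Algorithm 1 releases it with probability $\Phi(\alpha)$. We do not claim that soft descent beats $\ell_2$-descent on every database.

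**All safe policies.** Let $4$ divide $\Delta_0$. Suppose $k=\lfloor\Gamma\sqrt{\Delta_0}\rfloor$ users share $3\Delta_0/4$ items, and each has $\Delta_0/4$ items of its own. By Lemma 2.1, a safe policy must produce $\mathrm{WG}$ on this prefix. Now append many users who hold only the shared items.

The policy's capped weight is at most $\frac34\Gamma\Delta_0+\frac14k\sqrt{\Delta_0}$. If the first $k$ users spend only on their own items, the total is $\frac34\Gamma\Delta_0+\frac12k\sqrt{\Delta_0}$. So no safe policy guarantees a ratio above $4/5+o(1)$, even without privacy.

## 7. Conclusions and open problems

A safe policy can redirect most of the budget that uniform weighting wastes, with no change to the noise or the threshold, provided that it withdraws from finished items gradually. For discount policies, the fastest rate allowed is exactly $2/\Gamma$. Abrupt withdrawal costs a factor polynomial in $\Delta_0$.

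Three questions remain open. What is the best ratio between $0.74$ and $0.8$ for a safe policy of sensitivity 1? How much faster can the discount be for a fixed, moderate $\Delta_0$? And how much of the empirical advantage of $\ell_1$-descent does soft descent retain?

## References

[BS73] H. Brezis and W. Strauss. Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan*, 1973.

[CCEZ25] J. Y. Chen, V. Cohen-Addad, A. Epasto and M. Zadimoghaddam. Scalable private partition selection via adaptive weighting. arXiv:2502.08878, 2025.

[DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[GGK+20] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi and S. Yekhanin. Differentially private set union. arXiv:2002.09745. Preliminary version in *ICML*, 2020.

[HM26] C. Harrison and P. Manurangsi. Optimal partition selection with Rényi differential privacy. arXiv:2603.09167, 2026.

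[KJS+23] W. Krichene, P. Jain, S. Song, M. Sundararajan, A. Thakurta and L. Zhang. Multi-task differential privacy under distribution skew. arXiv:2302.07975, 2023.

[KKMN09] A. Korolova, K. Kenthapadi, N. Mishra and A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.

[KNRS13] S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. *TCC*, 2013.

[Kul26] J. Kulkarni. Early discoveries of Algorithmist I: Promise of provable algorithm synthesis at scale. arXiv:2603.22363, 2026.

[SDH23] M. Swanberg, D. Desfontaines and S. Haney. DP-SIPS: A simpler, more scalable mechanism for differentially private partition selection. arXiv:2301.01998, 2023.

## Appendix A. Random Order does not Help (Proof of Theorem 1.4)

The construction of Section 5.2 needs its holders to arrive last. In a random order we get the same effect from padding items, which dilute a user's contribution until they reach the cutoff near the end of the run. The result is asymptotic and gives no estimate for small $\Delta_0$.

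Let $r=\lfloor\Delta_0^{1/10}\rfloor$ and $\tau=r^{-5}$. The noise scale $\sigma$ is fixed, while $\rho$ and $\Gamma$ are $\Theta(\sqrt{\log r})$. The notation $\tilde O$ hides powers of $\log r$. We generate the order from independent uniform arrival times in $[0,1]$.

**The databases.** A *gadget* has two target blocks $V_1,V_2$ and $r$ leaf blocks $L_1,\dots,L_r$, each of size $r^4$. It also has a padding block $Z$ of size $r^{10}-2r^4$. Put
$$n_1=\lfloor\Gamma/\tau\rfloor,\qquad n_2=\lceil(2\rho-\Gamma)r^2\rceil.$$
The gadget has two kinds of users, each holding $r^{10}$ items.

- There are $n_1+1+n_2$ *main users*. Each holds $Z\cup V_a\cup L_j$ for an independent uniform type $(a,j)$.
- Each $L_j$ has $\lfloor(\Gamma-\Gamma/r-r^{-2}/2)/\tau\rfloor$ *feeders*. Each holds $L_j$ and $r^{10}-r^4$ items of its own.

The database $D$ consists of $r^5$ independent gadgets on disjoint items. The database $D'$ has one more user, who holds all $r^{10}$ leaves. We will distinguish the two on average over the types, so some fixed choice of types also works.

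**A typical gadget.** Call the first $n_1$ main users *early*, the next one *transitional*, and the rest *late*. With probability $1-r^{-\omega(1)}$, the following hold.

1. Each $V_a$ has $n_1/2\pm\tilde O(r^{5/2})$ early holders and $n_2/2\pm\tilde O(r)$ late holders.
2. Each $L_j$ has $n_1/r\pm\tilde O(r^2)$ early holders and at least one late holder.
3. Each $L_j$ has $\tilde O(r^2)$ feeders after the last early user.
4. The last early user arrives after time $1-1/r$.

Properties 1, 2 and 4 follow from Chernoff bounds. For property 3, consider the main users together with the feeders of $L_j$. At least half of them are main users. By the Chernoff bound for sampling without replacement, the last $10(n_2+2)$ of them include at least $n_2+2$ main users, except with probability $e^{-\Omega(n_2)}$.

Assume properties 1–4. Up to and including the last early user, everyone adds exactly $\tau$ to each of its items, since no resulting weight exceeds $\Gamma$. From then until the next main user holding $L_j$ arrives, each item of $L_j$ has gap
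$$g=\tfrac12r^{-2}\pm\tilde O(r^{-3}),\tag{8}$$
and its feeders continue to add $\tau$.

The transitional user fills $Z$. It and each late user add at most $r^{-2}$ to each of their targets. By property 1, target weights therefore stay below $\rho+\tilde O(1/r)$, so the cutoff never constrains them.

By (1), a late user whose leaves have gap $g\le0.6r^{-2}$ fills those leaves and adds
$$\psi(g)=\sqrt{r^{-4}-g^2}$$
to each of its targets. Thus each late user adds exactly $r^{-2}$, unless it is the first late holder of its leaf block. For the $r-1$ leaf blocks not held by the transitional user, that first holder sees the gap (8).

Let $x_a$ be the final weight of the items in $V_a$. Summing the contributions gives
$$x_a=\rho\pm\tilde O(1/r),\qquad x_1+x_2=2\bar x\pm\tilde O(r^{-2}),\tag{9}$$
where $2\bar x=n_1\tau+n_2r^{-2}-(1-\sqrt3/2)/r$ is deterministic and $\bar x=\rho\pm O(1/r)$.

**The statistic.** Let $Y\in[0,2]$ be the number of released targets in the gadget, divided by $r^4$. Put $\pi(x)=\Phi((x-\rho)/\sigma)$. Given the weights, $Y$ has mean $\pi(x_1)+\pi(x_2)$ and variance at most $r^{-4}$. By (9) and a second-order expansion at $\bar x$, this mean is $2\pi(\bar x)\pm\tilde O(r^{-2})$ in a typical gadget. Hence
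$$\operatorname{Var}Y=\tilde O(r^{-4}).$$

**The extra user.** First suppose that the extra user arrives before everyone else, so that every leaf starts at weight $\tau$. The gadgets remain independent, and all the estimates above still hold.

Couple the two runs using the same types and arrival times. By Lemma 2.2, no user's $\lambda$ decreases and no final weight decreases. In a typical gadget, $r-1$ first late holders see a gap smaller by exactly $\tau$. We have $|\psi'|\ge1/2$ on the range (8), so $x_1+x_2$ increases by at least $(r-1)\tau/2$. Since $\pi'=\Omega(1)$ near $\rho$, the expectation of $Y$ increases by $\Omega(r^{-4})$.

In either run, the average of $Y$ over the $r^5$ gadgets has standard deviation $\tilde O(r^{-9/2})=o(r^{-4})$. By Chebyshev's inequality, comparing this average with the midpoint of the two expectations identifies the run with error $o(1)$.

Finally, let the extra user arrive at a uniform time. With probability $1-o(1)$, all gadgets are typical and that user arrives before time $1-1/r$. By property 4, every update up to and including its own then adds $\tau$ to each item held. These updates commute, so the final histogram is the same as if the extra user had arrived first. The same test therefore distinguishes $D$ from $D'$ with error $o(1)$. ∎
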